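# The Burn-in Cost of Ridge Bandits without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a ridge bandit, the burn-in cost is the number of noisy queries needed to find an action correlated with the unknown direction. Rajaraman, Han, Jiao and Ramchandran bounded this cost from both sides for monotone links. We remove monotonicity and give a single one-dimensional variational formula for every Hölder link. Up to logarithmic factors, the formula is an upper bound on the whole learning trajectory. It is also a matching lower bound, for every link, as soon as the norm of the parameter has relative uncertainty $1/\mathrm{polylog}(d)$. When the norm is known exactly, we prove that it is tight for monotone links and for an explicit family of non-monotone links.

The formula contains a search cost that monotonicity hides: an informative part of the link can be within reach and still be hard to locate. This cost can exceed the prediction from local increments of the link by a factor $d^{1-\delta}$, for any fixed $\delta>0$.

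## 1 Introduction

A learner who designs its own experiments can use partial knowledge of a parameter to move to a region where the response is more informative. If the response is monotone, bisection locates that region. Otherwise the learner must search for it, and the search competes for samples with the estimation of the parameter. This paper quantifies that competition for ridge bandits.

In round $t$ the learner picks $a_t$ in the unit ball $\mathbb B^d$, using its internal randomness and past observations, and receives
$$
r_t=f(\langle\theta^\star,a_t\rangle)+z_t,\qquad z_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).
$$
The link $f:[-1,1]\to[-1,1]$ is known and measurable, with $f(0)=0$. The parameter is
$$
\theta^\star=\lambda u,\qquad u\in\mathbb S^{d-1},\quad \lambda\in[1-\rho,1],
$$
where $\rho\in[0,1/2]$ is given. The model of [RHJR24] is the case $\rho=0$. Throughout, $4/\sqrt d\le\varepsilon\le1/4$.

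**Definition 1 (Learning trajectory).** Let $T^\star_\rho(f,d,\varepsilon)$ be the least $T$ for which some learner, after $T$ queries, outputs $\widehat u\in\mathbb S^{d-1}$ with $\mathbb P(|\langle\widehat u,u\rangle|>\varepsilon)\ge1/2$ for every admissible $\theta^\star$. The *burn-in cost* is $T^\star_\rho(f,d,1/4)$.

The absolute value is needed because $f$ may be even. For links that are increasing, or even and increasing on $[0,1]$, [RHJR24] prove that
$$
d\int\frac{\mathrm d(x^2)}{\max_{|y|\le x}f(y)^2}
\;\lesssim\;\text{burn-in cost}\;\lesssim\;
d^2\int\frac{\mathrm d(x^2)}{\max_{d^{-1/2}\le y\le x}\min_{|z-y|\le\kappa y}f'(z)^2}.
\tag{1}
$$
Here $\kappa$ is a small constant, and the integrals run from about $d^{-1/2}$ to a constant. They conjecture that the cost is governed by the increments of $f$ over distance $d^{-1/2}$. The following example shows that, without monotonicity, these increments give the wrong exponent.

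**Example 1.** Fix $k\ge7$. Add a tent of height $x_j=2^{-j}$ and half-width $x_j^k$ to the linear link at each point $x_j$:
$$
f_k(y)=y+B(y),\qquad B(y)=\sum_{j\ge2}\big(x_j-x_j^{1-k}|y-x_j|\big)_+ .
$$
The increments predict a burn-in cost $O(d^{1+1/k})$, while the linear link alone costs about $d^2$. We show that, for every $\rho\in[0,1/2]$, including $\rho=0$,
$$
T^\star_\rho(f_k,d,1/4)\asymp d^{\,2-6/(k+5)}.
\tag{2}
$$
For $k=7$ the cost is $d^{3/2}$, against the prediction $d^{8/7}$.

Our contributions are the following.

- We give an algorithm for arbitrary Hölder links. The Hölder constant enters its cost only through a logarithm.
- We prove a lower bound for arbitrary measurable links. For fixed $\rho>0$, it matches our formula up to a constant factor.
- We prove lower bounds for an exactly known norm. These yield (2) and, as a by-product, tightness for monotone links.

**Notation.** The letters $c,C$ denote positive absolute constants unless stated otherwise. The symbols $\lesssim$ and $\asymp$ hide polylogarithmic factors. The history $\mathcal H_t$ includes the learner's randomness. Let $U$ be one coordinate of a uniform point of $\mathbb S^{d-1}$. Its density is proportional to $(1-y^2)^{(d-3)/2}$, and we use the standard bounds
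$$
\mathbb E e^{t\sqrt d\,U}\le e^{t^2/2},\qquad \mathbb P(|U|>x)\le2e^{-dx^2/2}.
\tag{3}
$$

### 1.1 Bounds on the burn-in cost and the learning trajectory

For a function $g$, define its oscillation below level $x$ by
$$
\omega(g;x)=\sup\big\{|g(y)-g(y')|:\ y,y'\in[-x,x],\ |y-y'|\le d^{-1/2}\big\}.
$$
For a probability measure $\pi$ on $[1/2,1]$, put
$$
f_\pi(y)=\mathbb E_{\kappa\sim\pi}f(\kappa y),\qquad
V(\pi;x)=\sup_{|y|\le x}\operatorname{Var}_{\kappa\sim\pi}f(\kappa y).
$$

**Definition 2 (Complexity of a link).** Let
$$
S_0=\sup_{0\le\sigma\le1-\rho}\mathbb E f(\sigma U)^2,\qquad
S(x)=\inf_\pi\left\{\frac{\omega(f_\pi;x)^2}{dx^2}+V(\pi;x)\right\}+e^{-dx^2/16},
$$
and
$$
\mathsf T=\max\Big\{\frac1{S_0},\ \sup_{d^{-1/2}\le x\le\varepsilon}\frac1{S(x)}\Big\}.
$$

The term $1/S_0$ is the time needed to see any signal. To interpret $S(x)$, suppose that the learner holds a direction with correlation of order $x$, and knows this correlation only up to a factor $\kappa\sim\pi$. It then sees the blurred link $f_\pi$ and has three ways to progress:

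1. It can use the blurred link, which doubles the correlation in time $dx^2/\omega(f_\pi;x)^2$.
2. It can search for a feature that the blur hides, which takes time $1/V(\pi;x)$.
3. It can guess a better direction, which takes time exponential in $dx^2$.

The formula takes the least favorable blur.

**Assumption 1 (Regularity for the upper bound).** There are $L\ge1$ and $\gamma\in(0,1]$ such that $|f(y)-f(y')|\le L|y-y'|^\gamma$ on $[-1,1]$.

**Theorem 1 (Upper bound).** *Let $\rho\in[0,1/2]$, let $f$ satisfy Assumption 1, and suppose $\mathsf T<\infty$. There is a learner that uses at most*
$$
C_\gamma\,\mathsf T\log^{16}(dL\mathsf T)
$$
*queries and achieves $|\langle\widehat u,u\rangle|\ge3\varepsilon$ with probability at least $3/4$, for every admissible $\theta^\star$. The constant $C_\gamma$ depends only on $\gamma$.*

**Theorem 2 (Lower bound).** *For every measurable link and every $\rho\in(0,1/2]$,*
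$$
T^\star_\rho(f,d,\varepsilon)\ge c\rho\,\mathsf T .
$$

**Corollary 1.** *If $\rho\ge1/\mathrm{polylog}(d)$, then every link satisfying Assumption 1 has $T^\star_\rho(f,d,\varepsilon)\asymp\mathsf T$, up to factors polylogarithmic in $(d,L,\mathsf T)$.*

These bounds are pointwise in $f$, and $f$ may depend on $d$. They also apply to the expected-correlation criterion of [RHJR24], taken up to sign. Indeed, our lower bound proofs give success probability at most $1/4$ under a prior. For $\varepsilon=1/4$ this implies $\mathbb E|\langle\widehat u,u\rangle|\le7/16<1/2$, whereas Theorem 1 gives at least $9/16$.

### 1.2 Lower bounds for an exactly known norm

Theorem 1 includes $\rho=0$. To state lower bounds in that case, write the prediction from local increments as
$$
\mathsf T_{\rm osc}=\max\Big\{\frac1{S_0},\ \sup_{0<x\le\varepsilon}\min\Big\{\frac{dx^2}{\omega(f;x)^2},\,e^{dx^2/4}\Big\}\Big\}.
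$$

**Theorem 3.** *Let $\rho=0$ and let $f$ be measurable.*

*(a) We have $T^\star_0(f,d,\varepsilon)\ge c\,\mathsf T_{\rm osc}$. If $f$ is monotone on each of $[-1,0]$ and $[0,1]$, then $\mathsf T\le32\,\mathsf T_{\rm osc}$.*

*(b) Let $8/\sqrt d\le x\le\varepsilon$, and let $g:[-1,1]\to[-1,1]$ be continuously differentiable with $|g'|\le\Lambda$. Put*
$$
R=\sup_{|y|\le x}\ \mathbb E_{\kappa\sim\mathrm{Unif}[1-1/(dx^2),\,1]}\big(f(\kappa y)-g(\kappa y)\big)^2 .
$$
*Then $T^\star_0(f,d,\varepsilon)\ge c\min\{d^2x^2/\Lambda^2,\ 1/R,\ e^{dx^2/4}\}$.*

Part (b) shows that the search cost persists on the unit sphere.

Part (a) and Theorem 1 show that the search cost disappears for Hölder links that are monotone on each side of zero. For these links $T_0^\star\asymp\mathsf T_{\rm osc}$, which closes the gap in (1). In particular, if $T_0^\star\le T$, averaging the bound in (a) over $\log x$ gives the conjectured form
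$$
T^\star_0(f,d,\varepsilon)\ge\frac{c\,d}{\log d}\int_{\sqrt{C\log(2T)/d}}^{\varepsilon}\frac{\mathrm d(x^2)}{\omega(f;x)^2}.
$$

We do not prove matching bounds for all non-monotone links at $\rho=0$; see Section 4.

### 1.3 Related work

**Ridge bandits.** The closest work is [RHJR24], which builds on the study of quadratic and polynomial links in [LH21, HHK+21]. From these papers we take the strategy of using the current correlation to query a more informative part of the link. Rajaraman and Han [RH26a] attain the upper bound in (1) by stochastic gradient descent for convex monotone links, and show that this method can fail without monotonicity. Regret bounds for convex ridge losses appear in [Lat21, BLS25, Li26]. Those bounds concern a whole class of links and do not give the cost of an individual link.

**Recovery of ridge functions.** That the gradient of a ridge function reveals its direction is the basis of [FSV12]. Worst-case sampling rates over smoothness classes are studied in [MUV15]. We estimate derivatives by Gaussian smoothing [NS17]. We pass between smoothing scales with the heat equation, as in Gaussian homotopy methods [IWIT22].

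**Complexity of interactive decision making.** Comparison with a reference model, and the use of online regression to choose experiments, are central to the decision-estimation framework [FKQR21, CFH+24]. Its general upper bounds pay for the estimation complexity, which here is of order $d$. We apply exponential weights [Vov90] only to a scalar, so we pay a logarithm.

**Information-theoretic tools.** It was proposed in [RHJR24] to bound the information gain by a posterior variance. We control that variance with an auxiliary Gaussian observation, an idea from stochastic localization [Eld20, EM22]. Theorem 3(b) deduces posterior anti-concentration from a bound on the score. Rajaraman and Han [RH26b] use this principle for convex bandits.

## 2 Minimax Lower Bounds

We compare $f$ with a reference link $g$ of small oscillation. Under $g$ the learner collects little information, so its actions stay below level $x$. Below that level, it cannot tell $f$ from $g$. In this section $u$ is uniform on $\mathbb S^{d-1}$ and $Y_t=\langle u,a_t\rangle$.

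### 2.1 Upper bounding the mutual information

**Lemma 1.** *Let $g:[-1,1]\to[-1,1]$ be measurable with $\omega(g;1)\le\Delta$. If $r_t=g(Y_t)+z_t$, then every learner satisfies $I(u;\mathcal H_T)\le40\,T\Delta^2$.*

*Proof.* An observation with standard Gaussian noise carries information at most half the conditional variance of its mean. If $\Delta>1/4$, this gives $I(u;\mathcal H_T)\le T/2\le8T\Delta^2$. So assume $\Delta\le1/4$.

Put $\xi=\sqrt d\,u$. In each round, generate an extra observation $r'_t=\Delta\langle\xi,a_t\rangle+z'_t$ with independent standard Gaussian noise. The learner does not use it. Let $\mathcal G_t$ be the history enlarged by these observations, and set
$$
I=I(u;\mathcal G_T)<\infty,\qquad m_t=\mathbb E[\xi\mid\mathcal G_t],\qquad v_t=\operatorname{Var}(\langle\xi,a_t\rangle\mid\mathcal G_{t-1}).
$$
Since $|g(y)-g(y')|\le\Delta(1+\sqrt d\,|y-y'|)$, we have $\operatorname{Var}(g(Y_t)\mid\mathcal G_{t-1})\le2\Delta^2(1+v_t)$. The chain rule gives
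$$
I\le T\Delta^2+\tfrac32\Delta^2\sum_t\mathbb Ev_t.
\tag{4}
$$

Given $\mathcal G_{t-1}$, the covariance of $\langle m_t,a_t\rangle$ with $r'_t$ is $\Delta v_t$, and the variance of $r'_t$ is $1+\Delta^2v_t$. By Cauchy–Schwarz and $\|a_t\|\le1$,
$$
\mathbb E\big[\|m_t-m_{t-1}\|^2\mid\mathcal G_{t-1}\big]\ge\frac{\Delta^2v_t^2}{1+\Delta^2v_t}.
$$
By (3) and the Donsker–Varadhan inequality, the KL divergence of the posterior from the prior is at least $\sup_w\{\langle w,m_T\rangle-\|w\|^2/2\}=\|m_T\|^2/2$. Martingale increments are orthogonal and $m_0=0$, so
$$
\sum_t\mathbb E\frac{\Delta^2v_t^2}{1+\Delta^2v_t}\le\mathbb E\|m_T\|^2\le2I.
$$
For $\Delta\le1/4$ and $v\ge0$ we have $v\le16+\frac18\cdot\frac{v^2}{1+\Delta^2v}$. Hence $\Delta^2\sum_t\mathbb Ev_t\le16T\Delta^2+I/4$. Substituting in (4) gives $I\le25T\Delta^2+3I/8$, so $I(u;\mathcal H_T)\le I\le40T\Delta^2$. ∎

### 2.2 Comparison with a reference link

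**Lemma 2.** *Let $g$ and $\Delta$ be as in Lemma 1, and let $\lambda\in[1-\rho,1]$ be independent of $u$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(u,\lambda,\mathcal H_T)$ when the mean rewards are $f(\lambda Y_t)$ and $g(Y_t)$, respectively. If $dx^2\ge64$ and $T\le e^{dx^2/4}$, then*
$$
\mathbb P(|\langle\widehat u,u\rangle|>x)\le\frac18+\frac{320\,T\Delta^2}{dx^2}+\frac12\sqrt K,
$$
*where*
$$
K=\sum_{t\le T}\mathbb E_{\mathbb Q}\Big[(f(\lambda Y_t)-g(Y_t))^2\,\mathbf 1\{|Y_t|\le x\|a_t\|\}\Big].
$$

*Proof.* Put $a_{T+1}=\widehat u$. Let $E$ be the event that $|Y_t|>x\|a_t\|$ for some $t\le T+1$. If $u$ were independent of the history, (3) would bound the probability of $E$ by $2(T+1)e^{-dx^2/2}\le e^{-dx^2/8}$. Data processing for the indicator of $E$, together with Lemma 1, therefore gives
$$
\mathbb Q(E)\le\frac{40T\Delta^2+\log2}{dx^2/8}\le\frac18+\frac{320\,T\Delta^2}{dx^2}.
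$$
Define a third law $\mathbb P'$, with mean reward $f(\lambda Y_t)$ when $|Y_t|\le x\|a_t\|$ and $g(Y_t)$ otherwise. The densities of $\mathbb P$ and $\mathbb P'$ agree on $E^c$, so $\mathbb P(E)=\mathbb P'(E)$. The chain rule gives $D_{\rm KL}(\mathbb Q\|\mathbb P')=K/2$, and Pinsker's inequality finishes the proof. ∎

### 2.3 Proof of Theorem 2

**The term $1/S_0$.** This step is valid for every $\rho\in[0,1/2]$. Take $\lambda=1-\rho$, and let $\mathbb Q$ be the law under which rewards are pure noise. Under $\mathbb Q$ the actions and $\widehat u$ are independent of $u$. Thus $D_{\rm KL}(\mathbb Q\|\mathbb P)\le TS_0/2$, and $\mathbb Q(|\langle\widehat u,u\rangle|>\varepsilon)\le1/(d\varepsilon^2)\le1/16$. By Pinsker's inequality, the success probability is below $1/4$ whenever $T\le1/(16S_0)$.

**The term $1/S(x)$.** If $dx^2<256$, then $1/S(x)\le e^{16}/S_0$ and the previous step suffices. Otherwise let $T\le c\rho/S(x)$, so that $T\le e^{dx^2/16}$. The exponential term in $S(x)$ is positive, so we can choose $\pi$ with
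$$
\frac{\omega(f_\pi;x)^2}{dx^2}+V(\pi;x)\le S(x).
$$
At most $2/\rho$ intervals of the form $[(1-\rho)b,b]$, with $b\in[1/2,1]$, cover $[1/2,1]$. One of them has $\pi$-mass at least $\rho/2$. Draw $\kappa$ from $\pi$ conditioned on this interval, and set $\lambda=\kappa/b\in[1-\rho,1]$.

Define $g(y)=f_\pi(y/b)$ on $[-x/2,x/2]$, and extend it by its endpoint values. Then $\omega(g;1)\le2\omega(f_\pi;x)$. For $|y|\le x/2$,
$$
\mathbb E_\lambda\big(f(\lambda y)-g(y)\big)^2\le\frac2\rho\operatorname{Var}_{\kappa\sim\pi}f(\kappa y/b)\le\frac{2S(x)}\rho .
$$
Under the law $\mathbb Q$ of Lemma 2, $\lambda$ is independent of $(u,\mathcal H_T)$. Hence, at level $x/2$, we have $K\le2TS(x)/\rho$. Lemma 2 bounds the success probability by
$$
\frac18+5120\,TS(x)+\sqrt{\frac{TS(x)}{2\rho}},
$$
which is at most $1/4$ for small $c$. ∎

The proof of Theorem 3 also uses Lemma 2, and is given in Appendix A.

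## 3 Algorithm design

Write $N=\mathsf T\ge1$ and $\ell=C'_\gamma\log(dLN)$. We take $C'_\gamma$ larger than a suitable absolute constant, and large enough that
$$
NL\,\ell^{20}e^{-\gamma\ell/2}\le1.
\tag{5}
$$
All $O(\cdot)$ constants in this section are absolute. Put $x_0=4\sqrt{\log(2N)/d}$. By Definition 2,
$$
\frac{\omega(f_\pi;x)^2}{dx^2}+V(\pi;x)\ge\frac1{2N}\qquad\text{for all }\pi\text{ and all }x\in[x_0,\varepsilon].
\tag{6}
$$

Without monotonicity, a larger reward does not certify a larger correlation. We look instead for two actions with close inner products and different rewards.

**Definition 3 (Witness).** A pair $(a,b)$ with $\|a\|\le1$ and $\|b\|\le1/2$ is a *witness for level $s$* if
$$
|\langle u,a-b\rangle|\le\frac{\ell}{\sqrt d}
\qquad\text{and}\qquad
|f(\langle\theta^\star,a\rangle)-f(\langle\theta^\star,b\rangle)|\ge\frac s\ell\sqrt{\frac dN}.
$$

A witness for one level is also a witness for every lower level. The algorithm uses three subroutines, each with failure probability $O(1/\ell)$. All pairs they produce obey the norm constraints of Definition 3.

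**Lemma 3 (Detect).** *With $O(N\ell^4)$ queries, one can find a witness for level $s_0=\min\{4x_0,3\varepsilon\}$.*

**Lemma 4 (Scan).** *Let $4x_0\le s\le3\varepsilon$. Given a unit vector $v$ with $|\langle u,v\rangle|\ge s$, one can use $O(N\ell^4)$ queries to list at most $\ell$ pairs, one of which is a witness for level $2s$.*

**Lemma 5 (Amplify).** *Let $d^{-1/2}\le s\le3/4$. Given at most $\ell$ pairs, one of which is a witness for level $s$, one can use $O(N\ell^{15})$ queries to find a unit vector $v$ with $|\langle u,v\rangle|\ge s$.*

> **Algorithm 1.**
>
> 1. Set $s\leftarrow s_0$. Run Detect, and apply Amplify at level $s$ to obtain $v$.
> 2. While $s<3\varepsilon$: run Scan on $(v,s)$, set $s\leftarrow\min\{2s,3\varepsilon\}$, and apply Amplify at level $s$ to obtain a new $v$.
> 3. Output $\widehat u=v$.

*Proof of Theorem 1.* Since $s_0\ge d^{-1/2}$, the loop runs at most $\log_2d$ times. Whenever it is entered, $s\ge4x_0$. If all earlier calls succeeded, the hypotheses of the next call therefore hold. The total failure probability is $O(\log d/\ell)\le1/4$, and the number of queries is $O(N\ell^{16})$. ∎

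### 3.1 Finding the first witness

*Proof of Lemma 3.* Let $\sigma$ attain the supremum in $S_0$. Consider the random action $a=\sigma w/(1-\rho)$, where $w$ is uniform on the sphere. Then $\langle\theta^\star,a\rangle$ has the law of $\alpha\sigma U$, with $\alpha=\lambda/(1-\rho)\in[1,2]$. The density of $U$ is symmetric and unimodal, so the density of $\alpha U$ is at least half that of $U$. Hence $F=f(\langle\theta^\star,a\rangle)$ satisfies $\mathbb EF^2\ge S_0/2\ge1/(2N)$.

Let $J$ be the least integer with $4^J\ge4N$, and note that $J\le\ell/16$. We have
$$
F^2\le4^{-J}+\sum_{j=1}^J4^{1-j}\,\mathbf 1\{|F|\ge2^{-j}\}.
$$
So some $j\le J$ has $\mathbb P(|F|\ge2^{-j})\ge4^j/(16NJ)$.

For each $j\le J$, draw $\lceil N\ell^24^{-j}\rceil$ independent actions as above, and play each of them $\lceil16\ell4^j\rceil$ times. This uses $O(N\ell^4)$ queries. Return $(a,0)$ for any action $a$ whose average reward has absolute value at least $\frac342^{-j}$. If there is none, return $(0,0)$.

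By Gaussian tails, (3) and (5), the following hold with probability $1-O(1/\ell)$:

- In some group $j$, some action has $|F|\ge2^{-j}$.
- In every group $j$, every average is within $2^{-j}/4$ of its mean.
- Every sampled action has $|\langle u,a\rangle|\le\ell/\sqrt d$.

An action is then selected, and it has $|F|\ge2^{-J-1}\ge1/(8\sqrt N)$. Since $f(0)=0$ and $s_0\sqrt d\le16\sqrt{\log(2N)}\le\ell/8$, the pair is a witness for level $s_0$. ∎

### 3.2 Finding subsequent witnesses

Along the line through $v$, the only unknown is the scalar $\langle\theta^\star,v\rangle$. We maintain a distribution over its rescaled value. By (6), that distribution always offers either an informative query or a candidate witness.

*Proof of Lemma 4.* Put $x=s/4\in[x_0,\varepsilon]$. We run the procedure below for each guess $q\in\{\pm2^{-i}:i\ge0,\ 2^{-i}\ge s/2\}$. There are at most $\ell$ guesses, and each yields one pair.

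For $|y|\le x$, the action $a(y)=yv/q$ has norm at most $1/2$. Its mean reward is $f(\kappa^\star y)$, where $\kappa^\star=\langle\theta^\star,v\rangle/q$. Since $s/2\le|\langle\theta^\star,v\rangle|\le1$, some guess has $\kappa^\star\in[1/2,1]$. We analyze that guess.

Let $\pi_1$ be uniform on an $e^{-\ell}$-net of $[1/2,1]$ with at most $e^\ell$ points. For $t=1,\dots,n=\lceil N\ell^3\rceil$, do the following.

1. Choose $y_t^0$ attaining $V(\pi_t;x)$, and $(y_t^1,y_t^2)$ attaining $\omega(f_{\pi_t};x)$.
2. Play the three actions $a(y_t^i)$, and collect the rewards in $X_t\in\mathbb R^3$.
3. With $M_t(\kappa)=(f(\kappa y_t^i))_{i=0}^2$, update $\pi_{t+1}(\kappa)\propto\pi_t(\kappa)\exp(-\|X_t-M_t(\kappa)\|^2/4)$.

Return $(a(y_t^1),a(y_t^2))$ for a uniformly random $t\le n$.

For the analysis, define
$$
D_t=\mathbb E_{\kappa\sim\pi_t}\|M_t(\kappa)-M_t(\kappa^\star)\|^2,
$$
$$
P_t=\mathbb E_{\kappa\sim\pi_1}\exp\Big(-\frac14\sum_{j\le t}\big(\|X_j-M_j(\kappa)\|^2-\|X_j-M_j(\kappa^\star)\|^2\big)\Big).
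$$
We have $\|M_t(\kappa)-M_t(\kappa^\star)\|^2\le12$, and $e^{-h}\le1-h/2$ for $h\in[0,3/2]$. Integrating out the Gaussian noise gives
$$
\mathbb E[P_t/P_{t-1}\mid\text{past}]=\mathbb E_{\kappa\sim\pi_t}e^{-\|M_t(\kappa)-M_t(\kappa^\star)\|^2/8}\le1-D_t/16 .
$$
By Jensen's inequality, $\mathbb E\log P_n\le-\sum_t\mathbb ED_t/16$. Keeping only the net point closest to $\kappa^\star$, and using (5), gives
$$
\mathbb E\log P_n\ge-\ell-\tfrac34nL^2e^{-2\gamma\ell}\ge-2\ell .
$$
Thus $\sum_t\mathbb ED_t\le32\ell$. By Markov's inequality, the selected round has $D_t\le1/(N\ell)$ with probability $1-O(1/\ell)$.

On this event $V(\pi_t;x)\le D_t\le1/(4N)$, so (6) gives $\omega(f_{\pi_t};x)\ge\frac x2\sqrt{d/N}$. Also $|f_{\pi_t}(y_t^i)-f(\kappa^\star y_t^i)|\le\sqrt{D_t}$ for each $i$. Since $x\sqrt d\ge1$,
$$
|f(\kappa^\star y_t^1)-f(\kappa^\star y_t^2)|\ge\frac x2\sqrt{\frac dN}-\frac2{\sqrt{N\ell}}\ge\frac s{16}\sqrt{\frac dN}\ge\frac{2s}\ell\sqrt{\frac dN}.
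$$
Finally, $|\langle u,a(y_t^1)-a(y_t^2)\rangle|=(\kappa^\star/\lambda)|y_t^1-y_t^2|\le2/\sqrt d$. The returned pair is a witness for level $2s$. ∎

### 3.3 From a witness to a better direction

A gradient estimate at a single smoothing scale may cancel when $f$ oscillates. We average first and second derivative estimates over all scales. The heat equation shows that, at a witness, these averages cannot all be small.

*Proof of Lemma 5.* Put $\Delta=\ell^{-1}s\sqrt{d/N}$, $\eta=1/(8\ell\sqrt d)$ and $n=\lceil N\ell^{14}\rceil$.

**The estimator.** Draw one vector $\xi\sim\mathcal N(0,I_d)$. Each listed pair $(a,b)$ gives two *paths* $(p,b)$, with starting point $p\in\{a,b\}$. For each path $j$, draw independent $\zeta_j,\zeta'_j\sim\mathcal N(0,1)$, and repeat the following $n$ times.

1. Independently draw $W\sim\mathcal N(0,I_d)$, $Z\sim\mathcal N(0,1)$, and $\tau$ with $\log\tau$ uniform on $[-\ell,0]$.
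2. Play $A=(1-\tau)p+\tau\big(b+\eta(W+Z\xi)\big)$ and observe $r$.
3. Record the vector $(\zeta_j+\zeta'_jZ)\,rW$.

Let $G$ be the sum, over all paths, of the averages of the recorded vectors. Return $v=G/\|G\|$. This uses $O(N\ell^{15})$ queries.

If $\|W\|,\|\xi\|\le\sqrt d+\sqrt\ell$ and $|Z|\le\sqrt\ell$, then $\eta\|W+Z\xi\|\le1/2$ and $A\in\mathbb B^d$. By Gaussian concentration and (5), all actions are feasible with probability $1-O(1/\ell)$. If one is not, we stop and return an arbitrary unit vector. It therefore suffices to analyze the procedure without the feasibility constraint, with $f$ extended to $\mathbb R$ by its endpoint values.

**The mean.** Put $\beta=\langle u,\xi\rangle$ and
$$
H(m,\nu)=\mathbb Ef\big(\lambda(m+\sqrt\nu Z)\big),\qquad\text{so that}\qquad\partial_\nu H=\tfrac12\partial_m^2H\quad(\nu>0).
$$
For a path $(p,b)$, let $m_\tau=\langle u,(1-\tau)p+\tau b\rangle$ and $\nu_\tau=\tau^2\eta^2(1+\beta^2)$. Gaussian integration by parts gives
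$$
\mathbb E[rW\mid\tau,\xi]=\tau\eta\,\partial_mH(m_\tau,\nu_\tau)\,u,\qquad
\mathbb E[rZW\mid\tau,\xi]=\tau^2\eta^2\beta\,\partial^2_mH(m_\tau,\nu_\tau)\,u.
$$
Denote their averages over $\tau$ by $\mu_ju$ and $\mu'_ju$. Given $\xi$ and the weights, the mean of $G$ is $\mu u$, where $\mu=\sum_j(\zeta_j\mu_j+\zeta'_j\mu'_j)$.

Let $\Psi_j(\tau)=H(m_\tau,\nu_\tau)$. By the heat equation,
$$
\tau\Psi_j'(\tau)=\tau\langle u,b-p\rangle\,\partial_mH+\nu_\tau\,\partial_m^2H.
$$
Averaging over $\tau$ gives the identity
$$
\frac{\Psi_j(1)-\Psi_j(e^{-\ell})}\ell=\frac{\langle u,b-p\rangle}\eta\,\mu_j+\frac{1+\beta^2}\beta\,\mu'_j .
\tag{7}
$$

With probability $1-O(1/\ell)$ we have $1/\ell\le|\beta|\le\ell$. Assume this, and consider the two paths of a witness. They have the same value of $\Psi_j(1)$. By Assumption 1 and (5),
$$
|\Psi_j(e^{-\ell})-f(\langle\theta^\star,p\rangle)|\le2Le^{-\gamma\ell}\le\Delta/4 .
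$$
The rewards at the two starting points differ by at least $\Delta$, so one of the paths has $|\Psi_j(1)-\Psi_j(e^{-\ell})|\ge\Delta/4$. The two coefficients on the right of (7) are at most $8\ell^2$ and $2\ell$ in absolute value. For that path,
$$
\max\{|\mu_j|,|\mu'_j|\}\ge\frac{\Delta}{40\ell^3}.
$$
Given $\xi$, the variable $\mu$ is a centered Gaussian with at least this standard deviation. Hence, with probability $1-O(1/\ell)$,
$$
|\mu|\ge\frac\Delta{40\ell^4}=\frac s{40\ell^5}\sqrt{\frac dN}.
\tag{8}
$$

**The noise.** Given $\xi$ and the weights, the recorded vectors are independent. There are at most $2\ell$ paths, and each reward has conditional second moment at most $2$. Thus $\mathbb E\langle G-\mu u,w\rangle^2\le8\ell/n$ for every fixed unit vector $w$. By Markov's inequality, with probability at least $1-2/\ell$,
$$
|\langle G-\mu u,u\rangle|\le\frac3{\ell^6\sqrt N},\qquad\|G-\mu u\|\le\frac3{\ell^6}\sqrt{\frac dN}.
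$$
By (8), $s\sqrt d\ge1$ and $\ell\ge480$, these two bounds are at most $|\mu|/4$ and $|\mu|/(4s)$. So the component of $G$ along $u$ is at least $3s$ times as long as the orthogonal component. Since $s\le3/4$,
$$
|\langle u,v\rangle|\ge\frac{3s}{\sqrt{1+9s^2}}\ge s .\qquad∎
$$

## 4 Additional discussions

**General links with an exactly known norm.** At $\rho=0$, the norm constraint can help the search. A learner that finds the direction of the projection of $u$ on a random $m$-dimensional subspace also knows its correlation with $u$, to relative accuracy about $m^{-1/2}$. We therefore expect that the correct formula at $\rho=0$ restricts $\pi$ to intervals of length about $1/(x\sqrt d)$. We have not proved this. The obstacle is to show that weak observations through a rough link cannot calibrate the correlation more accurately.

**Regularity and logarithmic factors.** Assumption 1 supplies a finest scale for the net in Lemma 4 and for the smoothing in Lemma 5. It allows $L$ to be polynomial in $d$ at only logarithmic cost. The upper bound of [RHJR24] also covers discontinuous monotone links, which Theorem 1 does not. We have not optimized the exponent $16$.

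## Appendix A. Proof of Theorem 3

**Part (a).** The bound $c/S_0$ was proved in Section 2.3. It also covers the levels with $dx^2<64$. For any other level $x$, apply Lemma 2 with $\lambda=1$, and with $g=f$ on $[-x,x]$ extended by its endpoint values. Then $K=0$ and we may take $\Delta=\omega(f;x)$. This gives $T_0^\star\ge c\,\mathsf T_{\rm osc}$.

Now let $f$ be monotone on each side of zero. Fix $\pi$, and let $b$ be a median of $\pi$. For each $y$ the map $\kappa\mapsto f(\kappa y)$ is monotone, so $f(by)$ is a median of $f(\kappa y)$. A median lies within one standard deviation of the mean. Thus $|f(by)-f_\pi(y)|\le\sqrt{V(\pi;x)}$ for $|y|\le x$, and
$$
\omega(f;x/2)\le2\omega(f_\pi;x)+2\sqrt{V(\pi;x)}.
$$
For $dx^2\ge1$ and $x'=x/2$, it follows that
$$
S(x)\ge\frac{\omega(f;x')^2}{32\,dx'^2}+e^{-dx'^2/4}.
$$
Hence $\mathsf T\le32\,\mathsf T_{\rm osc}$.

**Part (b).** Let $T\le c\min\{d^2x^2/\Lambda^2,1/R,e^{dx^2/4}\}$. Apply Lemma 2 with $\lambda=1$ and $\Delta=\Lambda/\sqrt d$. It suffices to prove $K\le9TR$.

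Fix $t$, and write $a_t=\alpha e$ with $\alpha\in[0,1]$ and $\|e\|=1$. Let $p$ be the density of $\langle u,e\rangle$ given $\mathcal H_{t-1}$ under $\mathbb Q$. Use coordinates $u=ye+\sqrt{1-y^2}\,w$, where $w$ is a unit vector orthogonal to $e$. The posterior density of $(y,w)$ is proportional to
$$
(1-y^2)^{(d-3)/2}\exp\Phi(u),\qquad\Phi(u)=-\tfrac12\sum_{j<t}\big(r_j-g(\langle u,a_j\rangle)\big)^2 .
$$
For $|y|\le x\le1/4$, its logarithmic derivative in $y$ is at most $2dx+2\|\nabla\Phi(u)\|$ in absolute value. At the true direction, $\nabla\Phi(u)=\sum_{j<t}z_jg'(Y_j)a_j$ is a sum of martingale differences. So $\mathbb E_{\mathbb Q}\|\nabla\Phi(u)\|^2\le T\Lambda^2\le d^2x^2$. With $h=1/(dx^2)$, we obtain
$$
\mathbb E_{\mathbb Q}\int_{-x}^x|y\,p'(y)|\,\mathrm dy\le4dx^2=4/h.
\tag{9}
$$

Partition $[-x,x]\setminus\{0\}$ into the intervals $I=\{\kappa y_0:1-h<\kappa\le1\}$, where $y_0=\pm x(1-h)^i$ and $i\ge0$. Let $\psi(y)=(f(\alpha y)-g(\alpha y))^2$. On each $I$:

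- the average of $\psi$ is at most $R$;
- $\sup_Ip\le|I|^{-1}\int_Ip+\int_I|p'|$;
- $|I|\le2h|y|$ for all $y\in I$.

Therefore
$$
\int_I\psi\,p\le R\Big(\int_Ip+2h\int_I|y\,p'(y)|\,\mathrm dy\Big).
$$
Summing over $I$ and using (9), the $t$-th term of $K$ is at most $9R$. ∎

## Appendix B. Proof of the claims in Example 1

Here $\varepsilon=1/4$, constants may depend on $k$, and $d$ is large. Put $x_\star=d^{-3/(k+5)}$ and $N_\star=d^2x_\star^2=d^{2-6/(k+5)}$. Then
$$
x_\star\ge d^{-1/4},\qquad d\,x_\star^{k+3}=x_\star^{2(k+2)/3}=1/N_\star .
$$
The tents have disjoint supports, and $f=f_k$ satisfies Assumption 1 with $L=3$ and $\gamma=1/k$. For $y\in(0,1]$,
$$
\int_0^yB\le Cy^{k+1},\qquad\int_0^yB^2\le Cy^{k+2}.
\tag{10}
$$
Since $|f(y)|\ge|y|$, we also have $S_0\ge1/(4d)$.

**The prediction from increments.** Consider the largest $x_j\le\min\{x,d^{-1/(2k)}\}$. The left side of its tent shows that $\omega(f;x)\ge\frac12\min\{x,d^{-1/(2k)}\}$. Hence $\mathsf T_{\rm osc}\le Cd^{1+1/k}$.

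**Lower bound.** Apply Theorem 3(b) with $g(y)=y$ and $x=x_\star$. By (10), $R\le Cx_\star^{k+1}\cdot dx_\star^2=C/N_\star$. Thus $T^\star_\rho\ge T^\star_0\ge cN_\star$.

**Upper bound.** By Theorem 1, it suffices to show that $S(x)\ge c/N_\star$ for $d^{-1/2}\le x\le1/4$. Fix $\pi$, and write $V=V(\pi;x)$. On the negative half-line $f(y)=y$, so
$$
\omega(f_\pi;x)\ge\frac1{2\sqrt d},\qquad\operatorname{Var}_\pi(\kappa)\le\frac V{x^2}.
$$
The first inequality settles the case $x\le2x_\star$.

Let $x>2x_\star$, and choose a tent center $b\in(x_\star/2,x_\star]$. By Chebyshev's inequality and pigeonholing, some interval $I\subseteq[1/2,1]$ of length at most $b^{k-1}/4$ has
$$
\pi(I)\ge c\min\{1,\ x_\star^k/\sqrt V\}.
$$
Take $\kappa_0\in I$ and $y=b/\kappa_0\le x$. For every $\kappa\in I$ we have $|\kappa y-b|\le b^k/2$, and so $B(\kappa y)\ge b/2$. Write $B_\pi(y)=\mathbb E_\pi B(\kappa y)$. There are two cases.

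- If $B_\pi(y)\le b/4$, then $\pi(I)\,b^2/16\le\operatorname{Var}_\pi B(\kappa y)\le4V$. It follows that $V\ge c\min\{x_\star^2,x_\star^{2(k+2)/3}\}=c/N_\star$.
- If $B_\pi(y)>b/4$, then by (10) the average of $B_\pi$ over $[y-d^{-1/2},y]$ is at most $C\sqrt d\,x_\star^{k+1}\le b/8$. The linear part of $f_\pi$ is increasing, so $\omega(f_\pi;x)\ge b/8$. Hence $\omega(f_\pi;x)^2/(dx^2)\ge cx_\star^2/d\ge c/N_\star$.

This proves (2). ∎
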